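# What makes ModaBoost converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Mansour, Nock and Williamson's *What killed the Convex Booster?* bounds the number of iterations their algorithm ModaBoost needs to give most training examples a large margin. We derive this bound, with the same assumptions and the same constant, from one-variable calculus: the area under the weight curves is finite, and each iteration removes a triangle's worth of it. One correction is unavoidable. The theorem is printed for the last iterate, whereas its original proof gives the guarantee *within* $T$ iterations. We prove the latter statement and show by an explicit example that the former is false.

## 1 Introduction

In their study of boosting under label noise, Mansour, Nock and Williamson [6] introduced ModaBoost, a single booster for linear separators, decision trees and several other models. Their main result [6, Theorem 1] is a margin rate valid for strictly proper losses, symmetric or not. Its proof, the only one we know of, writes the decrease of a surrogate risk as a Bregman divergence, separately for each label. It bounds this divergence by a Taylor expansion and a Cauchy–Schwarz comparison of consecutive weights. It then treats two cases, with one lemma converting small weights into margins and another converting a small risk into margins.

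*Our first contribution* is a proof that looks only at the weights. As a function of its margin, the weight of an example is non-increasing, Lipschitz, and has a tail of finite area. These three facts give the rate directly, with no duality, no risk-to-margin lemma and no second case. The area argument descends from Impagliazzo's [3], and the Appendix, Section I, credits each ingredient.

*Our second contribution* settles which iterate the theorem is about. The first case of the proof in [6] ends as soon as some iterate $H_t$ has good margins, yet the statement promises good margins for the final iterate $H_T$. This gap cannot be closed: the square loss and linear separators already give a counterexample. **We therefore prove the theorem in the form that the original argument supports, and not in its literal last-iterate form.** For the guarantee to apply to ModaBoost's output, it suffices to return the iterate with the smallest average weight.

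Sections 2 and 3 give the setting and the one lemma we need. Section 4 states the rate, Section 5 treats the last iterate, and Section 6 concludes. The complete proof of the rate is in the Appendix, Sections II.1 and II.2.

## 2 Definitions and setting

**Losses.** We follow the setting of [6]. A loss is given by partial losses $\ell_1,\ell_{-1}$ on $[0,1]$, differentiable on $(0,1)$, with $\ell_1(1)$ and $\ell_{-1}(0)$ finite. Let
$$L(u,v)=v\,\ell_1(u)+(1-v)\,\ell_{-1}(u).$$
The loss is *strictly proper* if $u=v$ is the unique minimiser of $L(\cdot,v)$ for every $v$. Its *Bayes risk* $\underline L(v)=\inf_u L(u,v)=L(v,v)$ is concave, as an infimum of affine functions. The *inverse link* is $\tilde\eta=(-\underline L')^{-1}$, extended by $0$ below the range of $-\underline L'$ and by $1$ above it.

**Sample and weights.** The sample is $\mathcal S=\{(x_i,y_i)\}_{i\in[m]}$, with $x_i\in\mathcal X$ and $y_i\in\{0,1\}$. We write $y^*=2y-1$, and $\mathbb E_i,\Pr_i$ refer to a uniform $i\in[m]$. A classifier $H:\mathcal X\to\mathbb R$ gives example $i$ the *margin* $y_i^*H(x_i)$ and the *weight*
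$$w_i(H)=y_i-y_i^*\,\tilde\eta(H(x_i))\in[0,1].$$
The average weight is $\overline w(H)=\mathbb E_i[w_i(H)]$. The surrogate risk of [6] is
$$\Phi(H,\mathcal S)=\mathbb E_i\Big[\sup_{u\in[0,1]}\{(u-y_i)H(x_i)+\underline L(u)\}\Big].$$
We only need its value at $H_0=0$, which is $\Phi_0=\sup\underline L$.

**ModaBoost.** Starting from $H_0=0$, iteration $t=1,\dots,T$ has three steps.

1. Pick $\mathcal X_t\subseteq\mathcal X$, and let $[m]_t=\{i:x_i\in\mathcal X_t\}$.
2. Give these examples to the weak learner, with weights $w_{t,i}=w_i(H_{t-1})$, and receive $h_t:\mathcal X\to\mathbb R$.
3. Set $H_t=H_{t-1}+\alpha_t\mathbf 1_{\mathcal X_t}h_t$, where $\alpha_t\in\mathbb R$ solves
$$\sum_{i\in[m]_t}w_i(H_t)\,y_i^*h_t(x_i)=0.\tag{1}$$

Our results hold for every run of these steps, whichever solution of (1) is taken.

**Assumptions.** These are the three assumptions of [6, Theorem 1].

- **LOSS.** The loss is strictly proper and differentiable. For some $C\in\mathbb R$ and $\kappa>0$, we have $\ell_{-1}(0),\ell_1(1)\ge C$ and $\ell_{-1}'-\ell_1'\ge\kappa$.
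- **WLA.** For some $\gamma>0$ and all $t\in[T]$, the *edge* of $h_t$ is at least $\gamma$:
$$\frac{\big|\sum_{i\in[m]_t}w_{t,i}\,y_i^*h_t(x_i)\big|}{\sum_{i\in[m]_t}w_{t,i}\cdot\max_{i\in[m]_t}|h_t(x_i)|}\ge\gamma .$$
- **$u_t$ compliance.** Let $J(\mathcal W,t)=|\mathcal W|\,(\mathbb E_{i\sim\mathcal W}[w_{t,i}])^2$. For all $t\in[T]$, we have $J([m]_t,t)\ge u_t\,J([m],t)$, where $u_t>0$.

We put $U(T)=\sum_{t=1}^Tu_t$.

## 3 Weight curves and a finite area

Define the two *weight curves*
$$\omega_1(z)=1-\tilde\eta(z),\qquad \omega_0(z)=\tilde\eta(-z).$$
An example with label $y$ and margin $z$ has weight $\omega_y(z)$. The quantity $\underline w(\theta)$ of [6] is $\min\{\omega_0(\theta),\omega_1(\theta)\}$. The next lemma is the only place where the proof uses properness.

**Lemma 1.** *Under LOSS, each $\omega_y$ is non-increasing and $(1/\kappa)$-Lipschitz, and*
$$\int_0^\infty\omega_y(z)\,dz\le\Phi_0-C.$$

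The proof is in the Appendix, Section II.1. Sliced horizontally, the two areas are the total rise and the total fall of the Bayes risk.

## 4 The boosting rate holds without duality

**Theorem 1.** *Assume LOSS, WLA and $u_t$ compliance. Let $\theta\ge0$ and $\varepsilon>0$, and suppose that*
$$U(T)\ \ge\ b:=\frac{2(\Phi_0-C)}{\kappa\,\varepsilon^2\,\underline w(\theta)^2\,\gamma^2}.\tag{2}$$
*Then some $\tau\in\{0,\dots,T\}$ has $\overline w(H_\tau)<\varepsilon\,\underline w(\theta)$, and every such $\tau$ satisfies*
$$\Pr_i[y_i^*H_\tau(x_i)\le\theta]<\varepsilon.\tag{3}$$

The proof is in the Appendix, Section II.2. Condition (2) is the condition $T\ge U^{-1}(b)$ of [6] and, as there, it presupposes $\underline w(\theta)>0$.

**Remark 1.** ModaBoost already computes the weights, so it can stop the first time their average falls below $\varepsilon\,\underline w(\theta)$. Alternatively, it can complete all $T$ iterations and return the iterate of smallest average weight. That one classifier satisfies (3) for all pairs $(\theta,\varepsilon)$ obeying (2). The model-specific rates in [6] come from inserting values of $u_t$ into (2), a step that applies unchanged to either output.

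## 5 The last iterate does need a fix

The statement printed in [6] is (3) with $\tau=T$. The next lemma refutes it.

**Lemma 2.** *For every $T\ge3$, there are a sample of size $18T+1$ and a run of ModaBoost with the square loss and $\mathcal X_t=\mathcal X$ such that WLA holds with $\gamma=1/2$ and*
$$\Pr_i[y_i^*H_T(x_i)\le0]>1/18.$$
*In this run, each $h_t$ is a coordinate of the observation, neither $h_t$ nor $-h_t$ classifies the sample perfectly, and (1) has a unique solution.*

The proof is in the Appendix, Section II.3. Here $u_t=1$, $\kappa=2$, $C=0$, $\Phi_0=1/4$ and $\underline w(\theta)=(1-\theta)/2$ for $\theta\in[0,1)$. With $\varepsilon=1/18$, condition (2) reads $T\ge1296/(1-\theta)^2$, so the last-iterate statement fails for every such $\theta$. Since $T$ is arbitrary, no larger threshold independent of $m$ can repair it.

The last iterate does have a guarantee if the threshold may depend on $m$, or if the model is a decision tree. Trees are grown as in [6]. Iteration 1 fits a constant at the root. Split number $s$ takes iterations $2s$ and $2s+1$, one for each child, with $h_t$ a non-zero constant on that child and zero elsewhere.

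**Lemma 3.** *Assume LOSS, and let $\theta\ge0$ and $\varepsilon>0$, with $\underline w(\theta)>0$. Then (3) holds with $\tau=T$ in each of the following cases.*

- **(G)** *WLA and $u_t$ compliance hold, and $U(T)\ge Km^2/\gamma^2$, where $K$ depends only on the loss, $\theta$ and $\varepsilon$.*
- **(DT)** *ModaBoost grows a tree with $n\ge\exp(b)$ splits, so that $T=2n+1$, and each iteration $2s$ satisfies WLA and is $(1/s)$ compliant.*

The proof is in the Appendix, Section II.4. Case (DT) is the tree rate of [6], counted in splits.

## 6 Discussion and conclusion: on stopping

Theorem 1 depends only on the three properties in Lemma 1. The two weight curves are never compared with each other, which is why asymmetry costs nothing.

The same picture explains Lemma 2. The area decreases at every iteration, but the average weight need not. A single example with a very negative margin holds a large area while its weight stays at most $1$. A later step can transfer that area to many well-classified examples and destroy their margins. Our example uses a weak learner that meets WLA without being required to maximise the edge. We leave open whether the printed last-iterate bound holds for a weak learner that maximises the edge over a fixed class.

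## References

[1] C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. *COLT*, 2000.

[2] N. Duffy and D. Helmbold. Potential boosters? *NIPS*, 1999.

[3] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

[4] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

[5] A. Klivans and R. Servedio. Boosting and hard-core set construction. *Machine Learning*, 2003.

[6] Y. Mansour, R. Nock and R. C. Williamson. What killed the Convex Booster? arXiv:2205.09628, May 2022. A later version appeared as *Random Classification Noise does not defeat All Convex Potential Boosters Irrespective of Model Choice*, ICML 2023. Our comments on the statement and proof concern the May 2022 text.

[7] L. Mason, J. Baxter, P. Bartlett and M. Frean. Boosting algorithms as gradient descent. *NIPS*, 1999.

[8] M. D. Reid and R. C. Williamson. Composite binary losses. *JMLR*, 11, 2010.

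[9] R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 4, 2003.

[10] M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 13, 2012.

# Appendix

## I What earlier papers provide

The proofs below invoke no result from these papers, but they use the following ideas.

**Stopping at a small average weight.** Impagliazzo's hard-core construction [3], recast as a booster by Klivans and Servedio [5], uses clipped linear weights and fixed steps. It shows that the average weight drops below $\varepsilon$ within $O(1/(\varepsilon^2\gamma^2))$ rounds. This is the closest ancestor of our proof. Related analyses with bounded weights appear in [1, 9] and in [4], which also returns the best iterate.

**Weights as slopes of a potential.** This view of boosting is developed in [2, 7, 10]. Our triangle estimate is the standard descent inequality for a function with a Lipschitz derivative. Our area equals the surrogate risk of [6] up to an additive constant, although the proof does not need this.

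**Proper losses and margins.** The identity $\underline L'=\ell_1-\ell_{-1}$ is classical; see [8]. The algorithm, the compliance condition, the bound (2) and the passage from small weights to margins are those of [6].

Our contribution is the reduction of the theorem to this classical scheme with no loss in the constant, together with the results of Section 5.

## II Supplementary material on proofs

### II.1 Proof of Lemma 1

For $v\in(0,1)$, the function $L(\cdot,v)$ is minimal at $v$, so $v\ell_1'(v)+(1-v)\ell_{-1}'(v)=0$. Differentiating $\underline L(v)=L(v,v)$ therefore gives $\underline L'=\ell_1-\ell_{-1}$, whence $-\underline L''\ge\kappa$. Thus $\tilde\eta$ is non-decreasing and $(1/\kappa)$-Lipschitz, which proves the first two claims.

For $z>0$ and $u\in(0,1)$,
$$u<\tilde\eta(-z)\iff z<\underline L'(u),\qquad\quad u>\tilde\eta(z)\iff z<-\underline L'(u).$$
Computing the area of each of these regions in both orders gives
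$$\int_0^\infty\omega_0=\int_0^1\max\{\underline L',0\},\qquad\quad\int_0^\infty\omega_1=\int_0^1\max\{-\underline L',0\}.$$
These are the total rise and the total fall of $\underline L$ on $(0,1)$. Being concave, $\underline L$ rises at most once and falls at most once. It takes values in $[C,\Phi_0]$, since its endpoint values are $\ell_{-1}(0),\ell_1(1)\ge C$. Both integrals are therefore at most $\Phi_0-C$. ∎

### II.2 Proof of Theorem 1

Consider the average area to the right of the margins,
$$A(H)=\mathbb E_i\left[\int_{y_i^*H(x_i)}^\infty\omega_{y_i}(z)\,dz\right].$$
By Lemma 1, $A(H_0)\le\Phi_0-C$. Also, $A(H)>0$ whenever $\overline w(H)>0$, because the curves are continuous and non-negative.

**Each iteration removes a triangle.** Fix $t$. Let $k=|[m]_t|$, let $\mu$ be the mean of $w_{t,i}$ over $[m]_t$, and write $z_i=y_i^*H_{t-1}(x_i)$ and $d_i=y_i^*h_t(x_i)$. A non-zero factor can be moved from $h_t$ to $\alpha_t$ without changing $H_t$. By WLA, we may thus assume that $|d_i|\le1$ on $[m]_t$ and $\sum_{i\in[m]_t}w_{t,i}d_i\ge\gamma k\mu$.

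As $\alpha$ grows, $m\,A(H_{t-1}+\alpha\mathbf 1_{\mathcal X_t}h_t)$ decreases at rate
$$r(\alpha)=\sum_{i\in[m]_t}\omega_{y_i}(z_i+\alpha d_i)\,d_i .$$
By Lemma 1, $r$ is non-increasing and $r(\alpha)\ge k(\gamma\mu-\alpha/\kappa)$ for $\alpha\ge0$. Equation (1) says that $r(\alpha_t)=0$, so $\alpha_t$ maximises $\alpha\mapsto\int_0^\alpha r$. Hence
$$A(H_{t-1})-A(H_t)\ \ge\ \frac km\int_0^{\kappa\gamma\mu}\Big(\gamma\mu-\frac\alpha\kappa\Big)d\alpha\ =\ \frac{\kappa\gamma^2}{2}\cdot\frac{k\mu^2}{m}\ \ge\ \frac{\kappa\gamma^2}{2}\,u_t\,\overline w(H_{t-1})^2,\tag{4}$$
where the last inequality is $u_t$ compliance.

**The area runs out.** Let $\zeta=\varepsilon\,\underline w(\theta)$. If $\overline w(H_t)\ge\zeta$ for all $t=0,\dots,T$, then summing (4) and using (2) gives
$$0<A(H_T)\le\Phi_0-C-\frac{\kappa\gamma^2\zeta^2}{2}\,U(T)\le0,\tag{5}$$
a contradiction. So $\overline w(H_\tau)<\zeta$ for some $\tau\le T$. An example with margin at most $\theta$ has weight at least $\underline w(\theta)$, so for any such $\tau$,
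$$\underline w(\theta)\cdot\Pr_i[y_i^*H_\tau(x_i)\le\theta]\ \le\ \overline w(H_\tau)\ <\ \varepsilon\,\underline w(\theta).\tag{6}$$
This is (3). ∎

### II.3 Proof of Lemma 2

The square loss has $\ell_1(u)=(1-u)^2$ and $\ell_{-1}(u)=u^2$. Both weight curves equal $\omega(z)=(1-z)/2$, clipped to $[0,1]$.

Take an outlier $o$, examples $a_1,\dots,a_T$, a group $Q$ of $8T$ examples and a group $P$ of $9T$ examples, with arbitrary labels. Prescribe margin vectors $z_0=0$ and $z_1,\dots,z_T$ as follows.

| | $o$ | $a_t$ | $a_j$, $j\ne t$ | $Q$ | $P$ |
|---|---|---|---|---|---|
| $t=1$ | $-T$ | $0$ | $1$ | $1/2$ | $T$ |
| $1<t<T$ | $-T+(t-1)/2$ | $0$ | $1$ | $1$ | $T$ |
| $t=T$ | $-3/2$ | $0$ | $0$ | $1$ | $T$ |

Let $d_t=z_t-z_{t-1}$ and $x_i=y_i^*\,(d_1(i),\dots,d_T(i))\in\mathbb R^T$. Let $h_t$ be the $t$-th coordinate, so that $y_i^*h_t(x_i)=d_t(i)$. We check by induction that $\alpha_t=1$ solves (1), so that $H_t$ has margins $z_t$, and that WLA holds. The outlier has weight $1$ in every row of the table.

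**Iteration $1$.** The left side of (1) is $-T+8T\cdot\frac14\cdot\frac12=0$. The incoming weights are uniform and $\max|d_1|=T$, so the edge is
$$\frac{-T+(T-1)+4T+9T^2}{(18T+1)\,T}\ge\frac12 .$$

**Iterations $1<t<T$.** The vector $d_t$ equals $1/2$ on $o$, $1$ on $a_{t-1}$ and $-1$ on $a_t$. It vanishes elsewhere, except that $d_2=1/2$ on $Q$. After the step, only $o$ and $a_t$ have positive weight, so the left side of (1) is $\frac12-\frac12=0$. Before the step, every example of positive weight has $d_t(i)\ge1/2$. Since $\max|d_t|=1$, the edge is at least $1/2$.

**Iteration $T$.** The vector $d_T$ equals $(T-1)/2$ on $o$, equals $-1$ on the $T-1$ examples $a_j$ with $j\ne T-1$, and vanishes elsewhere. The left side of (1) is $\frac{T-1}2-(T-1)\cdot\frac12=0$. The incoming weights are $1$ on $o$, $1/2$ on $a_{T-1}$ and $0$ elsewhere. Since $\max|d_T|=d_T(o)$, the edge is $2/3$.

In each iteration, some example with $d_t(i)\ne0$ ends with a margin in $(-1,1)$. The left side of (1) is therefore strictly decreasing in $\alpha$ near $1$. It is non-increasing everywhere, so the solution is unique. Each $d_t$ takes both signs, so neither $h_t$ nor $-h_t$ is perfect. Finally, $T+1$ of the $18T+1$ entries of $z_T$ are at most $0$, a fraction greater than $1/18$. ∎

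### II.4 Proof of Lemma 3

Since $\alpha_t$ maximises $\int_0^\alpha r$, no iteration increases $A$.

**Case (G).** Let $a=\min_y\int_\theta^\infty\omega_y>0$. By dominated convergence, there is a $\delta\in(0,\underline w(\theta)]$ such that $\int_0^\infty\min\{\omega_y,\delta\}<\varepsilon a$ for both labels. Put $K=2(\Phi_0-C)/(\kappa\delta^2)$. Argument (5) with $\zeta=\delta/m$ gives a $\tau\le T$ at which every weight is below $\delta$. All margins of $H_\tau$ are then positive, and the choice of $\delta$ gives $A(H_\tau)<\varepsilon a$. Hence
$$a\cdot\Pr_i[y_i^*H_T(x_i)\le\theta]\le A(H_T)\le A(H_\tau)<\varepsilon a.$$

**Case (DT).** On each leaf of a completed tree $H_{2s-1}$, equation (1) forces $\tilde\eta(H_{2s-1})$ to equal the leaf's proportion $p$ of positive examples. The mean weight on that leaf is thus $2p(1-p)$. This function is concave, so $\overline w(H_{2s-1})$ is non-increasing in $s$.

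Suppose $\overline w(H_T)\ge\zeta=\varepsilon\,\underline w(\theta)$. Then $\overline w(H_{2s-1})\ge\zeta$ for all $s\le n$. Summing (4) over $t=2,4,\dots,2n$ and using $\sum_{s\le n}1/s\ge\log n\ge b$ gives $0<A(H_T)\le0$, as in (5). Hence $\overline w(H_T)<\zeta$, and (6) applies with $\tau=T$. ∎
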